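# On the Hardness of Optimising Soft Margin Bounds, Whatever the Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear classifiers the NP-hardness of minimising training error can be side-stepped by optimising a soft margin bound. Shawe-Taylor and Cristianini asked whether the same is possible for neural networks. We answer in the negative, assuming only worst-case hardness of NP, in a form that does not depend on how the classifier is represented.

We reduce satisfiability to training sets of two kinds. In the first, a large margin hyperplane fits almost all the labels and a network of constant size fits all of them. In the second, no short hypothesis of any kind fits the labels appreciably better than the standard bound for coin flips allows.

It follows that the soft margin objective of networks of any fixed depth and unrestricted width is NP-hard to approximate within any polylogarithmic factor. The same holds for the weight decay criterion of ReLU networks. It also follows that weak agnostic learning of large margin hyperplanes is NP-hard for every learner whose output has nearly linear length. Under a quasi-polynomial assumption the factor becomes $2^{(\log m)^{1-\tau}}$, where $m$ is the sample size.

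**Keywords**

Soft margin, generalisation bounds, neural networks, agnostic learning, NP-hardness, description length, weight decay

## I. Introduction

Minimising the training error of a hyperplane is NP-hard, even approximately [2]. Shawe-Taylor and Cristianini [31] showed that this need not be an obstacle. They bounded the generalisation error by a capacity term plus a norm of the slack variables. For linear functions this bound is minimised efficiently by the soft margin algorithms of Cortes and Vapnik [8].

Their bound also applies to neural networks, through estimates of capacity in terms of the size of the weights [5]. They closed by asking whether it might be optimised in polynomial time there too. The hardness results they had in mind concerned classification error, and the linear case shows that such results can be evaded.

A convincing negative answer must therefore survive a change of loss, and also a change of hypothesis class. The known NP-hardness results for hyperplanes and networks each fix the form of the hypothesis. It is a hyperplane in [2], [13], [15], [20], a polynomial threshold function of constant degree in [6], and a function of constantly many hyperplanes in [17], [24]. It is a small network in [7], [32], and a network with one hidden layer in [4], [34]. Lower bounds for arbitrary hypotheses are known, with larger gaps than ours, but they rest on cryptographic or average-case assumptions [10], [25], [33].

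This paper proves NP-hardness with no restriction on the form of the hypothesis. We restrict only the number of bits needed to describe it, and we allow many more bits than the target needs. We then show that a network with small weights has a short randomised description, however wide it is. This settles the question of [31] for deep networks with arbitrary Lipschitz activations.

The closest earlier work is Hirahara's NP-hardness of learning programs [23]. We take from it the plan of sharing each label among the answers of a probabilistically checkable proof and masking the shares with random tables. His targets are parities, and his inapproximability factor is larger than ours.

Our difficulty is that the target must be a hyperplane whose dimension and squared inverse margin are comparable with the information it stores. We meet this requirement by letting all answers use the same table positions and by decrypting with real addition. That in turn allows a hypothesis to store combinations of many tables at once. Most of the proof shows that such combinations are useless.

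Section II summarises the results and Section III gives the background. Section IV constructs the training sets and Section V proves that their labels cannot be compressed. Section VI draws the consequences for learning algorithms. Section VII treats neural networks and Section VIII regression.

## II. Summary of Results

Our reduction takes a formula and produces a random training set $S$ of $m$ points in the unit ball of $\mathbb{R}^d$, together with a gap parameter $k$. With a polynomial time reduction, $k$ can exceed any fixed power of $\log m$. With a quasi-polynomial one it can exceed $2^{(\log m)^{1-\tau}}$, for any fixed $\tau>0$.

If the formula is satisfiable, then with probability at least $0.9$ there is a weight vector $w$ with (see Theorem IV.4)

$$d\le m/k,\qquad \|w\|^2\le m/k,\qquad |\{i:\langle w,x_i\rangle\ne y_i\}|\le m/k.$$

Moreover, a ReLU network with constantly many hidden units and squared norm $O(m/k)$ fits every label.

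If the formula is unsatisfiable, then every finite class $\mathcal F$ of $[-1,1]$-valued functions, fixed before the reduction tosses its coins, satisfies (see Corollary V.4)

$$\mathbb E\max_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m y_if(x_i)\Big|\le\frac1k+\sqrt{\frac{2\ln(2|\mathcal F|)}{m}}.$$

Apart from the term $1/k$, this is the usual bound for independent random labels.

For networks with $L$ hidden layers, path norm $B$ and slack vector $\xi$, the bounds of [31] lead to the objective

$$B^2+\|\xi\|_p^p,\qquad p\in\{1,2\}.$$

Its minimum is $O(m/k)$ in the first case and at least $m/(O(\log m))^{2L}$ in the second (see Theorem VII.4). For $L=0$ minimising it is a convex programme. A single saturating neuron is therefore enough to take the problem from polynomial time to NP-hard, and extra width and depth do not bring it back.

The results have two limitations. First, the hypothesis may be longer than the target only by a subpolynomial factor. Removing this restriction would prove NP-hardness of unrestricted improper learning, which faces known barriers [1]. Second, the ratio between the errors in the two cases is subpolynomial, whereas the soft margin algorithm guarantees a ratio of order $1/\gamma$ at margin $\gamma$ (see [12]). We do not determine the optimal ratio.

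## III. Background Results

Inputs lie in the unit ball of $\mathbb{R}^d$ and labels in $\{-1,1\}$. The slack of a real-valued function $g$ on $(x_i,y_i)$ is $\xi_i=\max\{0,1-y_ig(x_i)\}$. We write $\mathrm{clip}(t)$ for the point of $[-1,1]$ nearest to $t$.

**Definition III.1:** A *projection game* $\mathcal G$ consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, a finite set $\Sigma$ of *answers*, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. An assignment $A:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(A(u))=A(v)$. The value $\mathrm{val}(\mathcal G)$ is the largest fraction of edges that one assignment satisfies. The size of the game is $N=\max\{|E|,|\Sigma|,2\}$.

**Theorem III.2:**

1. [14], [27] For every $c>0$ it is NP-hard to decide whether a projection game with description length $n$ and at most $n$ answers has value $1$ or value at most $(\log n)^{-c}$.
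2. [3], [30] There is $\alpha>0$ such that, for every $t\ge1$, a 3SAT formula of length $n$ can be mapped in time $n^{O(t)}$ to a projection game. The value is $1$ if the formula is satisfiable and at most $2^{-\alpha t}$ otherwise.

The next definition lets us use both parts at once.

**Definition III.3:** A *gap function* is either $G(n)=(\log n)^c$ with $c>0$, or $G(n)=2^{(\log n)^{1-\tau}}$ with $0<\tau<1/2$. The associated *collapse* is $\mathrm{NP}\subseteq\mathrm{BPP}$ in the first case and $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$ in the second.

**Corollary III.4:** Fix a gap function $G$ and a constant $a\ge1$. There is a reduction from 3SAT to pairs $(\mathcal G,k)$ such that $k\ge G((Nk)^a)^a$, satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $k^{-a}$. Its running time, $N$ and $k$ are polynomial for the first kind of gap function and quasi-polynomial for the second. We may assume that $k$ exceeds any given constant.

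*Proof:* For the first kind, use part 1 of Theorem III.2 with exponent $a(ac+1)$ and take $k=\lfloor(\log n)^{ac+1}\rfloor$. Then $G((Nk)^a)^a=O((\log n)^{ac})$.

For the second kind, use part 2 with $t=\lceil(\log n)^{1/\tau}\rceil$ and take $k=\lfloor2^{\alpha t/a}\rfloor$. Then $\log(Nk)=O(t^{1+\tau})$, so the logarithm of $G((Nk)^a)^a$ is $O(t^{1-\tau^2})=o(t)$.

In both cases instances of bounded size can be solved directly. ∎

We write $H$ for entropy, $I$ for mutual information and $\mathrm{TV}$ for total variation distance. We write $D(\mu)$ for the relative entropy of $\mu$ with respect to the uniform law. All information quantities are in nats.

Besides the chain rule we use two standard facts [9]. The first is Pinsker's inequality, which says that squared total variation distance is at most half the relative entropy. The second is that $\sum_jI(P_j;Z)\le I(P_1,\dots,P_K;Z)$ when the $P_j$ are independent. We ignore the exponentially small error of sampling uniform integers with fair coins.

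## IV. Constructing the Training Set

We need a way of encrypting a number that hides it perfectly, but which real subtraction can usually undo. Fix an integer $q\ge4$ and write $[M]=\{0,\dots,M-1\}$.

**Definition IV.1:** For a *secret* $s\in[q]$ and *pads* $p_t\in[q^{t+1}]$, $t=1,2,3$, put $s_0=s$ and

$$s_t=(s_{t-1}+p_t)\bmod q^{t+1},\qquad \mathrm{lock}(s;p_1,p_2,p_3)=s_3.$$

Stage $t$ *wraps* if $s_{t-1}+p_t\ge q^{t+1}$.

**Lemma IV.2:**

1. We have $\mathrm{lock}(s;p_1,p_2,p_3)-p_1-p_2-p_3=s-\sum_te_tq^{t+1}$, where $e_t\in\{0,1\}$ indicates whether stage $t$ wraps. With independent uniform pads each stage wraps with probability less than $1/q$.
2. Let the pads be independent, with $p_t$ at total variation distance $b_t$ from uniform. Then for any two secrets the laws of the lock are within total variation distance $8b_1b_2b_3$.

*Proof:* Part 1 follows from $s_{t-1}<q^t$.

For part 2, let $\mu_t$ be the law of $p_t$ and $\upsilon_t$ the uniform law. The difference $\Delta(\mu_1,\mu_2,\mu_3)$ of the two laws of the lock is linear in each argument. It vanishes whenever some argument equals $\upsilon_t$, because $s_t$ is then uniform whatever $s_{t-1}$ is. Hence

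$$\Delta(\mu_1,\mu_2,\mu_3)=\Delta(\mu_1-\upsilon_1,\mu_2-\upsilon_2,\mu_3-\upsilon_3).$$

The 1-norm of the right side is at most $2\prod_t\|\mu_t-\upsilon_t\|_1=16b_1b_2b_3$. ∎

Three stages are used because an information bound controls sums of squares of the $b_t$. The third factor will make the total leakage small.

Now fix a game $\mathcal G$ and an integer $k\ge2$. Let $q$ be the power of two with $90k\le q<180k$, and set

$$h=4|\Sigma|\log_2q,\qquad T=352hk^2,\qquad \nu=19hk,\qquad \lambda=\nu^2,$$

$$K=12\lambda|E|,\qquad Q=10q^4,\qquad m=4000kq^8K.$$

Note that $\lambda\ge Th\ge|\Sigma|$. Also $m$ is polynomial in $Nk$, and $m/K$ is polynomial in $k$ alone.

Each vertex $z$ has two *banks* $\beta\in\{1,2\}$, and each bank has three *tables* $(z,\beta,t)$, $t=1,2,3$. Such a table has $\lambda\deg(z)$ rows. A row contains one entry of $[q^{t+1}]$ for each answer $a\in\Sigma$. There are $K$ rows in all, each of entropy at most $h$. Let $P$ denote the collection of all entries, chosen independently and uniformly.

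**Definition IV.3:** Given $P$, an example $(x,y)$ from the distribution $\mathcal D_P$ is generated as follows.

1. Choose an edge $e=(u,v)$, a label $y\in\{-1,1\}$ and numbers $r_a\in[q]$, $a\in\Sigma$, independently and uniformly. Define the secrets
$$s(v,a)=r_a,\qquad s(u,a)=(r_{\pi_e(a)}+y)\bmod q.$$
2. Choose one row uniformly from each of the twelve tables of $u$ and $v$.
3. For $z\in\{u,v\}$, assign each answer independently to bank $2$ with probability $1/q$ and to bank $1$ otherwise. Let $\Sigma_{z,\beta}$ be the set assigned to bank $\beta$.
4. For $a\in\Sigma_{z,\beta}$, let $c(z,a)$ be the lock of $s(z,a)$. The pads are the entries at $a$ of the three chosen rows of bank $\beta$.
5. Form a vector $\tilde x$ with one coordinate for each row and one for each triple $(z,\beta,a)$. The twelve chosen rows get the value $1$. For $z\in\{u,v\}$ and $a\in\Sigma_{z,\beta}$, coordinate $(z,\beta,a)$ gets
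$$\frac{c(z,a)+\sigma_zQ}{11q^4\nu},$$
where $\sigma_z=1$ on $U$ and $\sigma_z=-1$ on $V$. All other coordinates are $0$. Put $x=\tilde x/4$.

The training set $S$ consists of $m$ independent examples from $\mathcal D_P$, all using the same $P$.

Step 1 is a conditional disclosure of secrets in the sense of [16]. One secret from each end of the edge reveals $y$ precisely when the two answers satisfy that edge. Step 3 plays the part of the noise in Håstad's test [21].

We have $\|\tilde x\|^2\le12+2|\Sigma|/\lambda\le16$, so $\|x\|\le1$. The dimension satisfies $d\le K+4|E||\Sigma|\le2K\le m/k$. The whole construction takes time polynomial in $Nk$.

For a network $b+\sum_j\alpha_j\,\mathrm{ReLU}(\langle w_j,x\rangle+b_j)$, the *path norm* is $\sum_j|\alpha_j|\,\|w_j\|$.

**Theorem IV.4:** Suppose that $\mathrm{val}(\mathcal G)=1$.

1. There is a vector $w$, depending on $P$, with $\|w\|^2\le m/k$ and
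$$\mathbb E_P\,\mathcal D_P\{\langle w,x\rangle\ne y\}\le\frac1{10k}.$$
In particular, with probability at least $0.9$ we have $\langle w,x_i\rangle=y_i$ for all but $m/k$ points of $S$.
2. For every $P$ there is a ReLU network with one hidden layer of $1296$ units and path norm at most $1944\sqrt{m/k}$ whose output equals $y$ throughout the support of $\mathcal D_P$.

*Proof:* Let $A$ satisfy every edge. Choose one bank number for all vertices of $U$ and one for all vertices of $V$, and let $\beta(z)$ be the choice at $z$. Define $\tilde w$ as follows.

- A row of table $(z,\beta(z),t)$ gets $-\sigma_z$ times its entry at $A(z)$. If $z\in U$ and $t=1$, subtract a further $2Q$.
- Coordinate $(z,\beta(z),A(z))$ gets $11q^4\nu\sigma_z$.
- All other coordinates get $0$.

Put $w=4\tilde w$. Then

$$\|w\|^2\le16\Big(\frac K2(21q^4)^2+2|E|(11q^4)^2\lambda\Big)\le4000q^8K=m/k.$$

Consider an example on the edge $(u,v)$. For $z\in\{u,v\}$, let $\chi_z$ indicate that $A(z)\in\Sigma_{z,\beta(z)}$. Let $p_z$ be the sum of the entries at $A(z)$ of the three chosen rows of bank $\beta(z)$. Then

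$$\langle w,x\rangle=\big(\chi_uc(u,A(u))-p_u\big)-\big(\chi_vc(v,A(v))-p_v\big)+Q(\chi_u+\chi_v-2).\tag{1}$$

Since $A$ satisfies the edge, $s(u,A(u))-s(v,A(v))$ equals $y$, except with probability $1/q$, when it equals $y-yq$.

For part 1, choose bank $1$ on both sides. By Lemma IV.2, expression (1) equals $y$ unless some $\chi_z$ is $0$, one of the six stages wraps, or the secrets differ by $y-yq$. These events have total probability at most $9/q\le1/(10k)$. The last assertion of part 1 is Markov's inequality.

For part 2, let $\mathcal O$ be the set of $81$ numbers $\sum_{t=1}^4e_tq^t$ with $e_t\in\{-1,0,1\}$. Exactly one of the four choices of banks has $\chi_u=\chi_v=1$, and for that choice $\langle w,x\rangle-y\in\mathcal O$. For each of the other three, (1) is less than $3q^4-Q=-7q^4$.

Let $\psi$ be the odd function that equals $t$ on $[0,1]$, equals $2-t$ on $[1,2]$ and vanishes beyond $2$. It is a combination of four ReLUs with coefficients of total absolute value $6$. The elements of $\mathcal O$ are distinct multiples of $q$ of absolute value below $2q^4$. Hence the sum of $\psi(\langle w,x\rangle-o)$, over the four vectors $w$ and all $o\in\mathcal O$, equals $y$. This sum has $4\cdot81\cdot4$ units and path norm at most $4\cdot81\cdot6\sqrt{m/k}$. ∎

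## V. Incompressibility of the Labels

The hyperplane above stores one entry from each row. We now consider an arbitrary hypothesis that stores $m/K$ nats per row on average. We show that it can exploit only a short list of answers at each vertex.

Let $W=(W_a)_{a\in\Sigma}$ have law $\mu$ on $[M]^\Sigma$. For $R\subseteq\Sigma$ and $a\in R$, let $b_a(\mu,R)$ be the expected total variation distance from uniform of the conditional law of $W_a$ given $W_{R\setminus\{a\}}$.

**Lemma V.1:** If $R$ contains each answer independently with probability $\rho<1$, then

$$\mathbb E_R\sum_{a\in R}b_a(\mu,R)^2\le\frac{D(\mu)}{2(1-\rho)}.$$

*Proof:* Put $\kappa_a(\rho)=\ln M-\mathbb E_RH(W_a\mid W_{R\setminus\{a\}})$. This is nonnegative and nondecreasing in $\rho$. By the inequalities of Pinsker and Jensen, the left side of the claim is at most $\frac12\sum_a\kappa_a(\rho)$.

Give the answers independent uniform arrival times in $[0,1]$ and apply the chain rule in order of arrival. Averaging over the times gives

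$$D(\mu)=\int_0^1\sum_a\kappa_a(\rho')\,d\rho'\ge(1-\rho)\sum_a\kappa_a(\rho).\qquad∎$$

Lemma IV.2 needs independent pads, but conditioning on a hypothesis makes the rows dependent. We restore independence by revealing a few extra rows. This is the pinning argument of [26], [29].

A *draw* from a table is a uniform row index together with the contents of that row. Different draws are independent given $P$. In the next two results, $f$ is a random $[-1,1]$-valued function, taking finitely many values and jointly distributed with $P$. Fresh draws and examples are independent of $f$ given $P$.

**Lemma V.2:** Suppose that $I(f;P)\le m$. Then there is a random variable $Z$ that determines $f$, is independent of fresh draws and examples given $P$, and has the following properties.

1. $I(Z;P)\le m+K$.
2. Let $X_1,\dots,X_{12}$ be fresh draws from twelve distinct tables. The law of $(Z,X_1,\dots,X_{12})$ is within total variation distance $1/(8k)$ of the law in which the $X_j$ keep their conditional laws given $Z$ but are conditionally independent.

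*Proof:* Let $Y_1,Y_2,\dots$ each consist of one draw from every table. Put $Z_i=(f,Y_1,\dots,Y_i)$. Let $Z=(i,Z_i)$, with $i$ independent and uniform in $\{0,\dots,T-1\}$.

There are at most $12|E|$ tables, and the row indices are independent of $(f,P)$. Hence

$$I(Z;P)\le m+12|E|Th\le m+K.$$

For part 2, fix a table and a fresh draw $X=(J,W)$ from it. The numbers $a_i=H(W\mid J,Z_i)$ lie in $[0,h]$. Since $J$ is independent of $Z_{i+1}$,

$$a_i-a_{i+1}=I(X;Y_{i+1}\mid Z_i).$$

The variable $Y_{i+1}$ contains one draw from every other table. So if $X'$ consists of fresh draws from distinct other tables, then $I(X;X'\mid Z_i)\le a_i-a_{i+1}$. Averaging over $i$ gives $I(X;X'\mid Z)\le h/T$.

The relative entropy between the two laws in part 2 is

$$\sum_{j=2}^{12}I(X_j;X_1,\dots,X_{j-1}\mid Z)\le\frac{11h}T=\frac1{32k^2}.$$

Pinsker's inequality completes the proof. ∎

**Theorem V.3:** There is an absolute constant $c_0$ with the following property. Suppose that $\mathrm{val}(\mathcal G)\le k^{-c_0}$ and $I(f;P)\le m$. Then for a fresh example $(x,y)$ from $\mathcal D_P$,

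$$|\mathbb E\,yf(x)|\le1/k,$$

where the expectation is over $P$, $f$ and the example.

*Proof:* Take $Z$ from Lemma V.2. We alter the experiment twice, and then decode an assignment.

*Independent rows.* First make the twelve draws of the example conditionally independent given $Z$ and the edge. This changes the joint law of $(f,x,y)$ by at most $1/(8k)$ in total variation.

Define the *context* to consist of $Z$, the edge $(u,v)$, the twelve row indices and the sets $\Sigma_{z,\beta}$. Its law has not changed. Given the context, the twelve rows are now independent of one another and of $(y,r)$. Each has the conditional law of the indexed row given $Z$.

For $a\in\Sigma_{z,\beta}$, let $b_t(z,a)=b_a(\mu,\Sigma_{z,\beta})$, where $\mu$ is the conditional law of the row chosen from table $(z,\beta,t)$.

Any particular row of $P$ is chosen with probability $1/(\lambda|E|)=12/K$. For that row, the expectation of $D(\mu)$ is its mutual information with $Z$. These mutual informations sum to at most $m+K$.

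The sets $\Sigma_{z,\beta}$ are independent of $Z$ and the indices, and each contains an answer with probability at most $1-1/q$. Lemma V.1 therefore gives

$$\mathbb E\sum_{z\in\{u,v\}}\sum_{a\in\Sigma}\sum_{t=1}^3b_t(z,a)^2\le\frac q2\cdot\frac{12}K(m+K)=:\Gamma.\tag{2}$$

*Removing most secrets.* Put $\theta=1/(32k\Gamma)$ and define the lists

$$\mathcal L_z=\{a:b_1(z,a)\ge\theta\}.$$

They are determined by the context. Our second alteration replaces $s(z,a)$ by $0$ for every $a\notin\mathcal L_z$.

To bound its effect, fix the context, $y$ and $r$, and replace the secrets one at a time. Consider the step for $a\in\Sigma_{z,\beta}$. Condition on the nine rows outside this bank, and on the entries of its three rows at $\Sigma_{z,\beta}\setminus\{a\}$. This fixes every coordinate of $x$ except the one containing $c(z,a)$, and it leaves the three pads at $a$ independent.

By Lemma IV.2, the step changes the conditional law by at most $8$ times the product of the three pads' distances from uniform. The three rows are independent, so the expectation of this product factorises. The step therefore costs at most

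$$8\,b_1(z,a)\,b_2(z,a)\,b_3(z,a)\le4\theta\big(b_2(z,a)^2+b_3(z,a)^2\big).$$

By (2), the whole alteration changes the law of $(f,x,y)$ by at most $4\theta\Gamma=1/(8k)$.

Say that the lists *match* if $\pi_e(\mathcal L_u)$ meets $\mathcal L_v$. Fix a context in which they do not. The secrets still in use are $r_a$ for $a\in\mathcal L_v$ and $(r_a+y)\bmod q$ for $a\in\pi_e(\mathcal L_u)$. These two index sets are disjoint, so the joint law of the secrets does not depend on $y$. Hence $x$ is independent of $y$. Since the context determines $f$, the conditional mean of $yf(x)$ is zero.

As $|yf(x)|\le1$, it follows that in the original experiment

$$|\mathbb E\,yf(x)|\le2\Big(\frac1{8k}+\frac1{8k}\Big)+\Pr\{\text{match}\}.\tag{3}$$

*Decoding.* By (2), $\mathbb E(|\mathcal L_u|+|\mathcal L_v|)\le\Gamma/\theta^2$. Put $M=4k\Gamma/\theta^2$. Both lists have at most $M$ elements, except with probability $1/(4k)$.

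The list $\mathcal L_z$ depends only on $Z$ and on the row indices and bank assignment at $z$. We may therefore draw $Z$, make these choices independently at every vertex, and obtain a list at every vertex. On a uniformly random edge the two lists have the same joint law as before.

Give each vertex a uniform element of its list, or an arbitrary answer if the list is empty. An edge whose lists match and have at most $M$ elements each is then satisfied with probability at least $M^{-2}$. Thus

$$\Pr\{\text{match}\}\le\frac1{4k}+M^2\,\mathrm{val}(\mathcal G).$$

The number $M$ is bounded by a fixed polynomial in $k$. We can therefore choose $c_0$ so that $M^2k^{-c_0}\le1/(4k)$ for all $k\ge2$. The theorem now follows from (3). ∎

We enlarge $c_0$ if necessary so that also $m\le(Nk)^{c_0}$.

**Corollary V.4:** Suppose that $\mathrm{val}(\mathcal G)\le k^{-c_0}$. Let $\mathcal F$ be a finite class of $[-1,1]$-valued functions, which may depend on $\mathcal G$ and $k$ but not on $P$ or $S$. Then

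$$\mathbb E\max_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^my_if(x_i)\Big|\le\frac1k+\sqrt{\frac{2\ln(2|\mathcal F|)}m}.$$

*Proof:* We may assume $\ln(2|\mathcal F|)\le m$, since the bound is trivial otherwise. For each $P$, choose $f\in\mathcal F\cup(-\mathcal F)$ to maximise the mean of $yf(x)$ under $\mathcal D_P$. Then $I(f;P)\le m$, so by Theorem V.3 this maximum has expectation at most $1/k$.

Given $P$, the examples are independent. Hoeffding's lemma and the usual maximal inequality then bound the expected largest deviation of an empirical mean by the second term. ∎

## VI. Algorithmics

We now apply the construction to learning. A *learner* receives $\gamma^{-2}$ and access to random examples in dimension $d\le\gamma^{-2}$, with rational coordinates of $O(\log(1/\gamma))$ bits. It runs in time polynomial in $1/\gamma$ and outputs a string. A fixed polynomial time evaluator, of the learner's own choosing, interprets this string as a classifier.

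**Theorem VI.1:** Let $G=G(1/\gamma)$ be a gap function. Consider distributions with the following two properties.

1. Some unit vector $w$ has $y\langle w,x\rangle\ge\gamma$ with probability at least $1-1/G$.
2. The label is computed exactly by a ReLU network with $1296$ hidden units and path norm at most $1944/\gamma$.

Suppose that on every such distribution some learner outputs, with probability at least $2/3$, a string of at most $G/\gamma^2$ bits whose classifier has error at most $1/2-1/G$. Then the collapse associated with $G$ holds.

*Proof:* Apply Corollary III.4 with $a=\max\{c_0,2\}$. Draw $P$ and put $\gamma^{-2}=m/k$, so that $G\le\sqrt k$. Run the learner on $\mathcal D_P$. If it exceeds its time or length bound, replace its output by a constant classifier. Let $f$ be the resulting classifier and let $\rho$ be the mean of $yf(x)$ under $\mathcal D_P$.

Suppose the formula is satisfiable. By Theorem IV.4 and Markov's inequality, $\mathcal D_P$ has both properties with probability at least $0.9$. Hence $\rho\ge2/G$ with probability at least $0.6$.

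Suppose it is unsatisfiable. The function $\mathrm{sign}(\rho)f$ has entropy at most $Gm/k+3\le m$. Theorem V.3 gives $\mathbb E|\rho|\le1/k$, so $\rho\ge1/G$ with probability at most $k^{-1/2}$.

Estimating $\rho$ from $O(G^2)$ fresh examples distinguishes the two cases. ∎

The theorem places no limit on the sample size beyond the running time. It applies, for example, to stochastic gradient descent with any loss on any model whose trained state occupies at most $G/\gamma^2$ bits.

## VII. Non-linear Function Spaces

### A. Short descriptions of wide networks

A network with small weights may have arbitrarily many parameters, so Corollary V.4 does not apply to it directly. Covers chosen after seeing the sample do not suffice either, because the inputs carry information about $P$. We need descriptions whose decoder is fixed in advance.

**Definition VII.1:** Let $\mathcal N_0$ be the class of functions $\langle w,\cdot\rangle$ on the unit ball with $\|w\|\le1$. Let $\mathcal N_{L+1}$ consist of all finite convex combinations of functions $\psi\circ f$, where $f\in\mathcal N_L$ and $\psi$ is 1-Lipschitz with $\psi(0)=0$. A *network with $L$ hidden layers and path norm at most $B$* is a function $b+Bf$ with $b\in\mathbb R$ and $f\in\mathcal N_L$.

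Functions in $\mathcal N_L$ take values in $[-1,1]$. The definition covers ordinary networks with 1-Lipschitz activations $\sigma$ and arbitrary biases. Indeed, $\sigma(b+Bf)=\sigma(b)+B\psi(f)$, where $\psi(t)=(\sigma(b+Bt)-\sigma(b))/B$.

A unit with incoming weights $W_j$ from units of path norm $B_j$ has path norm at most $\sum_j|W_j|B_j$. By the Cauchy–Schwarz inequality, the path norm of a network is therefore at most the product of the Frobenius norms of its weight matrices (compare [19], [28]).

The next lemma combines multilevel Monte Carlo estimation [18] with the idea of approximate description length [11].

**Lemma VII.2:** For all integers $L,s\ge0$ there are a random seed $\omega$ and a decoder with the following property. Each $f\in\mathcal N_L$ has an encoding, depending on $\omega$, of at most

$$2\big(14(s+2L+1)\big)^{2L}\,4^s$$

bits. From this encoding and $\omega$ the decoder produces a $[-1,1]$-valued function $\hat f$ with $\mathbb E_\omega(\hat f(x)-f(x))^2\le4^{-s}$ for every $x$. Neither the law of $\omega$ nor the decoder depends on $f$.

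*Proof:* We construct schemes with at most $A_L(s)4^s$ bits by induction on $L$, with $A_L(s)\ge2$ nondecreasing in $s$. In each case the final estimate is clipped, which cannot increase its error.

For $f=\langle w,\cdot\rangle$, let $g$ be a standard Gaussian vector taken from the seed. Let $\zeta$ be an independent sign with mean $\|w\|$. The encoder sends the bit $\beta=\zeta\,\mathrm{sign}\langle g,w\rangle$. Then $\sqrt{\pi/2}\,\beta\langle g,x\rangle$ has mean $f(x)$ and second moment at most $\pi/2$. Averaging $2\cdot4^s$ independent copies gives $A_0(s)=2$.

Now let $f=\sum_i\alpha_i\,\psi_i\circ f_i\in\mathcal N_{L+1}$. For $\ell\ge0$, approximate $\psi_i$ on $[-1,1]$ by a function $\psi_{i,\ell}$ that vanishes at $0$ and has slope $\pm1$ on each interval of the grid of mesh $2^{-\ell}$. Working outwards from $0$, the slopes can be chosen to keep the error at most $2^{-\ell}$ at every grid point. The error is monotone between grid points, so the same bound holds everywhere. The function $\psi_{i,\ell}$ is specified by $2^{\ell+1}$ bits.

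Let $\hat f_{i,\ell}$ be the estimate of $f_i$ given by the inductive scheme with parameter $\ell$. Put $u_{i,\ell}=\psi_{i,\ell}\circ\hat f_{i,\ell}$ and $u_{i,-1}=0$. At every $x$, the root mean square error of $u_{i,\ell}$ as an estimate of $\psi_i\circ f_i$ is at most $2\cdot2^{-\ell}$.

Draw $i$ with probability $\alpha_i$ and put $\Delta_\ell=u_{i,\ell}-u_{i,\ell-1}$. Then $\mathbb E\Delta_\ell(x)^2\le36\cdot4^{-\ell}$. For $\ell\le s+2$, describing $\Delta_\ell$ takes at most $4A_L(s+2)4^\ell$ bits. The index $i$ need not be sent.

For each $\ell=0,\dots,s+2$, average $n_\ell=3(s+3)4^{s+2-\ell}$ independent copies of $\Delta_\ell$, and add these averages. The expectations telescope, so the bias is at most $2\cdot2^{-s-2}$. The variance is at most

$$\sum_{\ell=0}^{s+2}\frac{36\cdot4^{-\ell}}{n_\ell}=\tfrac34\,4^{-s}.$$

The mean square error is therefore at most $4^{-s}$. Counting bits gives $A_{L+1}(s)=192(s+3)^2A_L(s+2)$, and the stated bound follows. ∎

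### B. The soft margin objective

For fixed depth, networks of path norm $B$ have fat-shattering dimension $\tilde O(B^2)$ at any constant scale. Theorems VII.11 and VII.14 of [31] then bound their error by $\tilde O((B^2+\|\xi\|_p^p)/m)$. This leads to the following objective.

**Definition VII.3:** For $p\in\{1,2\}$, let $\Phi_{L,p}(S)$ be the infimum of $B^2+\|\xi\|_p^p$ over all $B\ge0$ and all networks with $L$ hidden layers and path norm at most $B$.

**Theorem VII.4:** There is an absolute constant $C$ with the following property. Let $L\ge1$ and $k\ge50$, and suppose that $B_0^2:=m/(C\log m)^{2L}\ge1$.

1. If $\mathrm{val}(\mathcal G)=1$, then $\Phi_{L,p}(S)\le1944^2m/k$. This is witnessed by a ReLU network with zero slack. With probability at least $0.9$, a single $\tanh$ unit has objective value at most $8m/k$.
2. If $\mathrm{val}(\mathcal G)\le k^{-c_0}$, then with probability at least $0.9$ every network with $L$ hidden layers and path norm at most $B_0$ has $\|\xi\|_p^p\ge m/4$. In that event $\Phi_{L,p}(S)\ge B_0^2$.

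*Proof:* The first claim of part 1 is part 2 of Theorem IV.4, since $\mathcal N_1\subseteq\mathcal N_L$. For the second claim, use $\tanh\langle w,x\rangle/\tanh1$, with $w$ from part 1 of that theorem. Its squared path norm is at most $2m/k$. It fits all but $m/k$ labels exactly, and each remaining point has $\xi_i^p\le6$.

For part 2, let $\mathcal H$ be the class of functions $\mathrm{clip}(b+B_0f)$ with $f\in\mathcal N_L$. We may assume $|b|\le B_0+1$. Round $b$ to a multiple of $1/100$, and encode $f$ by Lemma VII.2 with $100B_0\le2^s<200B_0$. Every $g\in\mathcal H$ then has an estimate $\hat g$ with $\mathbb E_\omega|\hat g(x)-g(x)|\le0.02$ for all $x$.

For fixed $\omega$, all these estimates lie in a finite class $\mathcal F_\omega$. Both $s$ and $L$ are $O(\log m)$, so

$$\ln(2|\mathcal F_\omega|)\le B_0^2(C'\log m)^{2L}$$

for an absolute constant $C'$. Choose $C\ge2$ large enough that the right side is at most $m/20000$.

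Take $\omega$ independent of $P$ and $S$, and apply Corollary V.4 to each $\mathcal F_\omega$. This gives

$$\mathbb E\sup_{g\in\mathcal H}\Big|\frac1m\sum_iy_ig(x_i)\Big|\le0.02+\frac1k+0.01\le0.05.$$

By Markov's inequality, the supremum is at most $1/2$ with probability at least $0.9$.

If $g$ is the clipped output of a network, then $\xi_i\ge1-y_ig(x_i)$. Hence $\|\xi\|_1\ge m/2$, and the Cauchy–Schwarz inequality gives $\|\xi\|_2^2\ge m/4$. Finally $B_0^2\le m/4$, which gives the bound on $\Phi_{L,p}$. ∎

**Corollary VII.5:** Let $G$ be a gap function. If $G$ is polylogarithmic, let $L\ge1$ be fixed. If $G(m)=2^{(\log m)^{1-\tau}}$, let $1\le L\le(\log m)^{1-2\tau}$. If a randomised polynomial time algorithm approximates $\Phi_{L,p}(S)$ within a factor $G(m)$, then the associated collapse holds.

The same is true when the infimum is restricted to any subfamily of these networks that contains the single $\tanh$ units, or the ReLU networks with one hidden layer of $1296$ units.

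*Proof:* For large $m$ there is a gap function $G'$ of the same kind with $G'(m)\ge G(m)$ and $G'(m)\ge(C\log m)^{2L}$. Apply Corollary III.4 to $G'$ with $a=\max\{c_0,4\}$, so that $k\ge G'(m)^4$.

The two cases of Theorem VII.4 then differ by a factor $\Omega(G'(m)^3)$, which exceeds $G(m)^2$ for large $m$. The approximation therefore distinguishes them. Restricting the family can only increase the value in the second case, and it preserves a witness in the first. ∎

### C. Weight decay

The criterion used with back-propagation penalises the sum of the squared weights. It is hard for the same reason.

**Corollary VII.6:** Fix $L\ge1$ and a gap function $G$. Given $S$ and $\mu>0$, consider minimising

$$\mu\sum_{l=1}^{L+1}\|W_l\|_F^2+\sum_{i=1}^m(g(x_i)-y_i)^2$$

over ReLU networks $g$ with weight matrices $W_1,\dots,W_{L+1}$, arbitrary widths and unpenalised biases. If a randomised polynomial time algorithm approximates the infimum within a factor $G(m)$, then the associated collapse holds.

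*Proof:* Choose a rational $\mu$ within a factor $2$ of $m/\big((L+1)B_0^{2/(L+1)}\big)$. Let $\Pi=\prod_l\|W_l\|_F$. The inequality of arithmetic and geometric means gives $\sum_l\|W_l\|_F^2\ge(L+1)\Pi^{2/(L+1)}$.

Suppose the event in part 2 of Theorem VII.4 occurs. If $\Pi>B_0$, the penalty is at least $m/2$. Otherwise the squared error is at least $\|\xi\|_2^2\ge m/4$.

Now suppose that $\mathrm{val}(\mathcal G)=1$. Use the network

$$\mathrm{clip}\langle w,x\rangle=\mathrm{ReLU}(\langle w,x\rangle+1)-\mathrm{ReLU}(\langle w,x\rangle-1)-1.$$

The difference of the two ReLUs is nonnegative, so it passes unchanged through any further layers. Thus $\Pi=2\|w\|$, and rescaling makes all layer norms equal. With probability at least $0.9$ the criterion is at most

$$2m\Big(\frac{4(C\log m)^{2L}}k\Big)^{1/(L+1)}+\frac{4m}k.$$

Conclude as in Corollary VII.5, taking $a=\max\{c_0,3L+4\}$. ∎

## VIII. Regression

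The regression bounds of [31] control the probability of missing a target accuracy. Our hyperplane reproduces almost all labels exactly, so the same training sets apply to this criterion.

**Corollary VIII.1:** Fix a target accuracy $0\le\theta<1$.

1. If $\mathrm{val}(\mathcal G)=1$, then with probability at least $0.9$ a linear function of squared norm at most $m/k$ has zero residual on all but $m/k$ points of $S$.
2. If $\mathrm{val}(\mathcal G)\le k^{-c_0}$, let $\mathcal F$ be a finite class of real-valued functions fixed independently of $P$ and $S$. The largest fraction of $S$ that a member of $\mathcal F$ fits to accuracy $\theta$ has expectation at most
$$\frac12+\frac1{2k}+\sqrt{\frac{\ln(2|\mathcal F|)}{2m}}.$$

*Proof:* Part 1 is contained in Theorem IV.4. For part 2, note that $|f(x)-y|<1$ implies $\mathrm{sign}f(x)=y$, and apply Corollary V.4 to the class $\mathrm{sign}(\mathcal F)$. ∎

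## IX. Conclusions

For linear classifiers, replacing the training error by the slack variables turns an NP-hard problem into an easy one. We have shown that this escape closes as soon as the class contains one saturating neuron. It stays closed under either norm of the slacks, under arbitrary Lipschitz activations, and under unrestricted width and any fixed depth. The reason is that in the unsatisfiable case the labels have no useful short description of any kind.

The statistical theory of margins has become very sharp [22], but the computational picture remains incomplete. Our gaps are polynomially related to the soundness of the underlying game. NP-hardness of projection games with soundness $N^{-\Omega(1)}$ would therefore give polynomial gaps with no change to the proofs.

Our method measures a hypothesis by the information it contains. It does not cover arbitrary classes of small VC dimension, nor real weights of unlimited precision and norm. It also leaves open whether an efficient learner with hypotheses of arbitrary polynomial length can improve on the soft margin ratio $1/\gamma$ by a polynomial factor.

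## References

[1] B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *Proceedings of FOCS*, 2008.

[2] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2):317–331, 1997.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[4] F. Bach. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18, 2017.

[5] P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2):525–536, 1998.

[6] A. Bhattacharyya, S. Ghoshal, and R. Saket. Hardness of learning noisy halfspaces using polynomial thresholds. In *Proceedings of COLT*, 2018.

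[7] A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5(1):117–127, 1992.

[8] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20:273–297, 1995.

[9] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[10] A. Daniely. Complexity theoretic limitations on learning halfspaces. In *Proceedings of STOC*, 2016. arXiv:1505.05800.

[11] A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. In *Proceedings of NeurIPS*, 2019.

[12] A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *Proceedings of COLT*, 2014. arXiv:1211.0616.

[13] I. Diakonikolas, D. M. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *Proceedings of NeurIPS*, 2019. arXiv:1908.11335.

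[14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.

[15] V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39(2):606–645, 2009.

[16] Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin. Protecting data privacy in private information retrieval schemes. *Journal of Computer and System Sciences*, 60(3):592–629, 2000.

[17] S. Ghoshal and R. Saket. Hardness of learning DNFs using halfspaces. In *Proceedings of STOC*, 2021.

[18] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

[19] N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *Proceedings of COLT*, 2018. arXiv:1712.06541.

[20] V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 39(2):742–765, 2009.

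[21] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[22] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[23] S. Hirahara. NP-hardness of learning programs and partial MCSP. In *Proceedings of FOCS*, 2022.

[24] S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *Journal of Computer and System Sciences*, 77(1):129–141, 2011.

[25] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 75(1):2–12, 2009.

[26] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

[27] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.

[28] B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In *Proceedings of COLT*, 2015. arXiv:1503.00036.

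[29] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012.

[30] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[31] J. Shawe-Taylor and N. Cristianini. On the generalisation of soft margin algorithms. *IEEE Transactions on Information Theory*, 48(10):2721–2735, 2002.

[32] J. Šíma. Training a single sigmoidal neuron is hard. *Neural Computation*, 14(11):2709–2728, 2002.

[33] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *Proceedings of COLT*, 2023.

[34] Y. Wang and M. Pilanci. Polynomial-time solutions for ReLU network training: a complexity classification via Max-Cut and zonotopes. Preprint, 2023.
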